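# How Many Bits of Reward Does a Contextual Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards in a contextual bandit are often delivered in piles to save communication. We ask how much communication any method can save. The rewards are held by a recorder that sees neither contexts nor actions. Between the $N$ time steps, the recorder and the algorithm may interactively exchange $B$ bits in total. Consider linear payoffs with $d\ge4$ features, $K\ge2$ actions and contexts fixed in advance, and let $D=dK$. For $N\ge D^{10}$ and $D\ln^2N\lesssim B\le N$, we prove that the minimax regret is
$$\min\{N\sqrt{D/B},\ D\sqrt N\}$$
up to logarithmic factors. Thus the usual rate $\sqrt{DN}$ needs a nearly linear number of bits, and $N/D$ bits are essentially no better than $O(D\ln N)$ sums of piles. The main tool is an information inequality for interactive protocols in which one party also chooses actions. It yields two further results for i.i.d. contexts with a known finite distribution and binary rewards. When mean rewards are $O(N^{-1/2})$, sums of piles match every protocol with $o(N)$ bits, up to lower-order terms. For noisy binary classification, regret $\tilde O(\sqrt N)$ takes polylogarithmically many bits if the class has finite star number, and nearly $N$ bits otherwise.

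**Keywords:** contextual bandit, piled rewards, communication complexity, minimax regret

## 1 Introduction

In the contextual bandit problem (CBP), an algorithm repeatedly sees a context, picks one of $K$ actions, and earns a reward. Suppose that the mean reward of each action is linear in a $d$-dimensional context. Then upper-confidence-bound methods achieve regret $\tilde O(\sqrt{dKN})$ over $N$ steps [5], provided that every reward reaches the algorithm.

Huang and Lin [12] observed that rewards often belong to another party, which stores them and sends them in piles to lower its communication cost. They bounded the regret in terms of the pile size, and showed how to use the contexts that arrive while a pile is pending. Later work gives sharper bounds for batched rewards [7, 17]. These papers limit the number of messages, but a message still lists its rewards one by one. The total communication therefore remains linear in $N$.

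This leaves open the question behind the piled-reward setting: how much regret must be paid for a given saving in communication? We study it when the party that records the rewards cannot see the contexts or the actions. An example is a sales log kept apart from the user profiles on which an advertising system acts.

Several works count bits in bandit problems. A few bits per reward preserve the regret of standard algorithms [9]. For a fixed action set, much less is enough, such as one bit per long batch [14] or $O(d\ln N)$ uplink bits in total [15]. Amani et al. [2] study agents that each see their own contexts and rewards, and their lower bound on bits does not grow with the horizon. In statistics, zero-rate communication is known to reveal only the marginals of a distributed source [16]. Hadar et al. [6] prove that detecting a correlation $\varepsilon$ takes $\Omega(\varepsilon^{-2})$ bits even with interaction. These last two results concern passive data. They do not apply to a bandit algorithm, which can choose its actions so that a single sum of rewards is highly informative. We know of no earlier result showing that a linear CBP can require nearly $N$ bits.

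In this paper, we determine the trade-off between bits and regret in the linear model of [12], up to logarithmic factors and in the range stated in the abstract. The lower bound covers all randomized interactive protocols. Two simple kinds of message attain it: a random sample of the rewards when bits are plentiful, and sums of piles when they are scarce. The reason is an inequality (Theorem 2) that does not use linearity. When mean rewards are small and bits are few, the algorithm effectively observes only the average reward of its policy, even though it sees every context.

Section 2 defines the setting, and Section 3 gives the two algorithms. Section 4 proves the upper bound, the information inequality and the lower bound. Section 5 treats nonlinear payoffs, and Section 6 concludes.

## 2 Preliminaries

Vectors and matrices are in bold, $[K]=\{1,\dots,K\}$, and $\|\mathbf z\|_{\mathbf A}=\sqrt{\mathbf z^\top\mathbf A\mathbf z}$. The notation $\tilde O$ hides powers of $\ln(NK)$. We assume $N\ge K\ge2$.

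At step $s\in[N]$, the algorithm sees a context $x_s$ and picks $a_s\in[K]$. A reward $r_s\in[-1,1]$ with mean $f(x_s,a_s)$ is drawn with fresh randomness. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{s=1}^N\Big(\max_a f(x_s,a)-f(x_s,a_s)\Big).$$

In the *linear model* of [12], $f(\mathbf x,a)=\mathbf x^\top\mathbf u_a$, where $\mathbf x$ and the hidden vectors $\mathbf u_a$ lie in the unit ball of $\mathbb R^d$. The context sequence is arbitrary and unknown, but fixed in advance. Put $D=dK$. Let $\mathbf u\in\mathbb R^D$ be the concatenation of the $\mathbf u_a$, and let $\boldsymbol\phi(\mathbf x,a)\in\mathbb R^D$ have $\mathbf x$ in block $a$ and zeros elsewhere.

**Protocols.** Only the algorithm sees the contexts and actions, and only the *recorder* sees the rewards. They share a random seed. After each step they take turns, with the algorithm going first. In its turn, a party sends one bit or passes, according to its own data, the seed and the earlier messages. Two passes in a row end the conversation, and the next step begins.

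A *$B$-bit protocol* never sends more than $B\ge1$ bits in total. Passing is free, so the timing of a message can carry information. The *transcript* lists the step, sender and value of every bit. There are at most $\sum_{b\le B}\binom{N+b}{b}4^b\le e^{\Lambda}$ transcripts, where
$$\Lambda=B\ln\big(15(1+N/B)\big).\tag{1}$$

In a *summed-pile protocol*, the algorithm only asks for the sums of the rewards over disjoint time intervals, rounded to integers. Each request and its answer cost $O(\ln N)$ bits.

**Known tools.** Suppose that every reward is reported at once. Then SupLinUCB, tuned for $n$ steps, has regret $O(\sqrt{Dn\ln^3(Kn)})$ over at most $n$ steps of the linear model. This is [5, Theorem 1], in the form of [12, Theorem 1] with piles of size one. The norm bound enters that proof through the bias of ridge regression. The design matrix is block diagonal here, so $\|\mathbf u_a\|\le1$ for each $a$ suffices.

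Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between $\pm1$ variables with means $p$ and $q$. Its second derivative in $p$ is $1/(1-p^2)$. Hence
$$\mathrm{kl}(p,q)\ge\frac{(p-q)^2}{2},\qquad\text{and}\qquad \mathrm{kl}(p,q)\le\frac{(p-q)^2}{2(1-\varepsilon^2)}\ \text{ if }|p|,|q|\le\varepsilon.\tag{2}$$
We also use the chain rule for divergence and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 3 Proposed Algorithms

The baseline is to report a random sample of the rewards, as in label-efficient prediction [4]. We call it LinSample. After each step, with probability $B/(2N)$, the recorder sends a random sign with mean $r_s$. It stops after $B$ reports. The algorithm always plays the action that SupLinUCB recommends, but advances SupLinUCB only on reported steps.

LinSample discards almost all rewards when $B$ is small. A sum uses every reward in an interval, but it is informative only if the features played there add up to a vector of high uncertainty. As noted in [12], uncertainty can be computed without rewards. Our second algorithm, LinSum, computes it for the actions that each candidate parameter would have played. It then favors candidates that often reach high uncertainty. The weighting is similar in spirit to Feel-Good Thompson sampling [18], and the stopping rule uses determinant doubling [1].

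Let $\mathcal C_0$ be the product of $K$ copies of a $(1/N)$-net of the unit ball, so that $|\mathcal C_0|\le(3N)^D$. For $\mathbf w\in\mathcal C_0$, let $a_s(\mathbf w)$ maximize $\mathbf x_s^\top\mathbf w_a$, with a fixed rule for ties. For an interval $I$, put
$$\mathbf z_I(\mathbf w)=\sum_{s\in I}\boldsymbol\phi(\mathbf x_s,a_s(\mathbf w)).$$

LinSum keeps a matrix $\mathbf A$, a set $\mathcal C\subseteq\mathcal C_0$, and a count $c(\mathbf w)$ for each candidate. It works in epochs, and these objects stay fixed within an epoch.

From the start of an epoch, each $\mathbf w\in\mathcal C$ cuts time into consecutive *segments*. A segment $I$ is *complete* at the first step at which $\|\mathbf z_I(\mathbf w)\|_{\mathbf A^{-1}}\ge1$. The $j$-th segment of $\mathbf w$ has *mass* $2^{c(\mathbf w)+j-1}$.

In order of starting time, with a fixed rule for ties, the segments of all candidates receive consecutive subintervals of $[0,\infty)$ with lengths equal to their masses. A segment *holds* the numbers in its subinterval. This subinterval is known as soon as the segment starts.

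**Algorithm 1** LinSum

```
Parameter: λ = 2 + sqrt(2 ln(2N³))
Initialize: C ← C₀,  A ← identity,  c(w) ← 0 for all w
while steps remain and C is nonempty do                   (one epoch)
    W ← Σ_{w∈C} 2^c(w);  draw U uniformly from [0, 3W)
    current ← the first segment of an arbitrary member of C
    repeat
        if the segment holding U starts now, current ← that segment
        observe x_s and play a_s(w), where w owns current
    until current is complete, or the completed segments
          have total mass ≥ W, or no steps remain
    add to each c(w) the number of segments that w completed
    if current is complete then                           (a success)
        let I be its interval, w its owner, and z ← z_I(w)
        ask for y, the rounded sum of the rewards on I
        A ← A + z zᵀ
        delete from C every w' with |zᵀw' − y| > λ sqrt(|I|)
end while
play arbitrarily in any remaining steps
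```

LinSum enumerates $\mathcal C_0$, so its running time is exponential in $D$.

## 4 Theoretical Analysis

### 4.1 Regret for LinSample and LinSum

Let $E$ be the number of epochs of LinSum, and let $J=D\log_2(1+N^2)$.

**Lemma 1.** *There are at most $J$ successes, and $\mathbb E[E]\le3(J+1)$. Every candidate that is never deleted ends with $c(\mathbf w)\le D\log_2(3N)+2E$.*

*Proof.* A success multiplies $\det\mathbf A$ by $1+\|\mathbf z\|_{\mathbf A^{-1}}^2\ge2$. The requested intervals are disjoint, so $\mathbf A\preceq(1+N^2)\mathbf I$. This bounds the number of successes.

Condition on the history before an epoch. The contexts are fixed in advance, so all segments are now determined, and $U$ is independent of them. Let $\tau$ be the first step at which the completed mass reaches $W$, or $\tau=N$ if there is no such step.

The first segments have total mass $W$. Any other segment that starts by step $\tau$ has twice the mass of its predecessor, which was completed before $\tau$. So the segments that start by $\tau$ have total mass less than $3W$, and their subintervals lie in $[0,3W)$.

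Suppose that the completed mass reaches $W$. Then, with probability at least $1/3$, $U$ is held by a segment completed by step $\tau$, and the epoch is a success. If the completed mass never reaches $W$, the epoch is a success or the last epoch. At most $J+1$ epochs are of these two kinds, so $\mathbb E[E]/3\le J+1$.

Finally, updating the counts increases $\sum_{\mathbf w\in\mathcal C}2^{c(\mathbf w)}$ by the completed mass, which is less than $3W$. Thus this sum never exceeds $|\mathcal C_0|4^E$. ∎

Let $\mathbf w^\circ\in\mathcal C_0$ satisfy $\|\mathbf w^\circ_a-\mathbf u_a\|\le1/N$ for all $a$, and put $\beta=2\sqrt{K+\lambda^2N}$.

**Lemma 2.** *With probability at least $1-1/N$, $\mathbf w^\circ$ is never deleted. On this event, an epoch in which $\mathbf w^\circ$ completes $j$ segments has regret at most $\beta(8j+12)$, measured with $\mathbf w^\circ$ in place of $\mathbf u$.*

*Proof.* Apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-1/N$, the noise on every interval $I$ sums to at most $\sqrt{2|I|\ln(2N^3)}$ in absolute value. Rounding the sum and replacing $\mathbf u$ by $\mathbf w^\circ$ add at most $3/2$. So $\mathbf w^\circ$ passes every test.

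Any $\mathbf w\in\mathcal C$ has passed the same tests, and the tested intervals are disjoint. Hence $\|\mathbf w-\mathbf w^\circ\|_{\mathbf A}^2\le4K+4\lambda^2N=\beta^2$.

An epoch consists of at most two intervals, and on each one LinSum follows a single candidate. On such an interval $I$, that candidate $\mathbf w$ maximizes its own predicted reward. The regret on $I$ is therefore
$$\mathbf w^{\circ\top}\big(\mathbf z_I(\mathbf w^\circ)-\mathbf z_I(\mathbf w)\big)\le(\mathbf w^\circ-\mathbf w)^\top\big(\mathbf z_I(\mathbf w^\circ)-\mathbf z_I(\mathbf w)\big)\le\beta\big(\|\mathbf z_I(\mathbf w^\circ)\|_{\mathbf A^{-1}}+\|\mathbf z_I(\mathbf w)\|_{\mathbf A^{-1}}\big).$$

Since $\|\boldsymbol\phi\|_{\mathbf A^{-1}}\le1$, every initial part of a segment has norm at most 2. So the second norm is at most 2. The interval $I$ is a difference of two initial parts of the epoch, so the first norm is at most $4(j+1)$. ∎

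**Theorem 1.** *In the linear model, for $B\le N$, LinSample uses at most $B$ bits and has regret $\tilde O(N\sqrt{D/B})$. LinSum uses $O(D\ln^2N)$ bits and has regret $O(D\sqrt N\ln^{3/2}N)$.*

*Proof.* For LinSample, the coin that selects step $s$ is independent of the regret at that step. So the expected regret up to the $B$-th report is $2N/B$ times the expected regret on reported steps. Given the coins, the reported steps form a fixed sequence of length at most $B$. SupLinUCB has regret $\tilde O(\sqrt{DB})$ on it. By the Chernoff bound, the budget is exhausted with probability at most $e^{-B/6}$, which adds at most $2Ne^{-B/6}$.

For LinSum, Lemma 1 gives the bit count. Replacing $\mathbf u$ by $\mathbf w^\circ$ changes the regret by at most 2, and the failure event of Lemma 2 contributes at most 2. Summing Lemma 2 over the epochs and using Lemma 1 gives
$$\mathrm{Reg}\le4+8\beta D\log_2(3N)+28\beta\,\mathbb E[E]=O(\beta D\ln N).\qquad∎$$

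### 4.2 What a short transcript reveals

In this subsection, the contexts $X_s$ are i.i.d. from a distribution $\rho$ on a finite set. The rewards $R_s$ are $\pm1$, and $f$ is any function with $|f|\le\varepsilon\le1/2$. Write $X$ and $R$ for the two sequences and $M$ for the transcript. The algorithm's *view* consists of $X$, $M$ and the seed.

The seed, the earlier contexts and the earlier messages determine a *policy* $\pi_s$, the map from the context at step $s$ to the action. Define
$$\mu_s=f(X_s,\pi_s(X_s)),\qquad \nu_s=\mathbb E_{x\sim\rho}f(x,\pi_s(x)),\qquad \Delta_s=\mu_s-\nu_s.$$

Let $P^f$ be the law of the real process, in which $R_s$ has conditional mean $\mu_s$. Let $Q^f$ be the law of the *blind process*, in which the same protocol runs but $R_s$ has conditional mean $\nu_s$. The blind process is a non-contextual bandit whose arms are policies. Hanna et al. [8] use such a bandit when the learner cannot see the contexts. We show that it also describes an algorithm that sees every context but has few bits.

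Fix the seed, and suppose that $M$ takes at most $e^\Lambda$ values. Each message depends only on its sender's data and the earlier messages. By induction on the messages, the indicator that the sequences $(x,r)$ produce the transcript $m$ factors as $\alpha_1(x,m)\alpha_2(r,m)$. Hence
$$P^f(x,r,m)=\alpha_1(x,m)\,\alpha_2(r,m)\prod_{s=1}^N\rho(x_s)\frac{1+\mu_sr_s}{2}.\tag{3}$$
The same formula with $\nu_s$ in place of $\mu_s$ gives $Q^f$. Here $\mu_s$ is a function of $(x_{\le s},m)$, and $\nu_s$ is a function of $(x_{<s},m)$.

We will reveal the contexts forward in time and the rewards backward. Conditioning on a prefix of one input and a suffix of the other is a standard device in information complexity [3]. Expectations below are under $P^f$. Let
$$\mathcal F_s=\sigma(X_{<s},M,R_{>s}),\qquad p_s=\mathbb E[R_s\mid X,M,R_{>s}],\qquad \Gamma=\Lambda+\tfrac23\varepsilon^2N.$$

**Lemma 3.** *We have $\sum_s\mathbb E\,p_s^2\le2\Gamma$ and $\sum_s\mathbb E\big(\mathbb E[\Delta_s\mid\mathcal F_s]\big)^2\le2\varepsilon^2\Gamma$.*

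*Proof.* Let $P_0$ make $X$, $R$ and $M$ independent, with $X\sim\rho^N$ and with $R$ and $M$ uniform. By (3) and (2),
$$\mathrm{KL}(P^f\|P_0)\le\Lambda+\sum_s\mathbb E\,\mathrm{kl}(\mu_s,0)\le\Gamma.$$

Expand this divergence in the order $X,M,R_N,\dots,R_1$, and drop the terms for $X$ and $M$. This gives $\sum_s\mathbb E\,\mathrm{kl}(p_s,0)\le\Gamma$, and (2) yields the first claim.

Now expand it in the order $R,M,X_1,\dots,X_N$. This gives $\sum_s\mathbb E\,\mathrm{KL}(\rho_s\|\rho)\le\Gamma$, where $\rho_s$ is the law of $X_s$ given $(X_{<s},M,R)$. Under this conditioning, $\Delta_s$ is a fixed function of $X_s$. It has mean zero under $\rho$, and its range has length at most $2\varepsilon$. By Pinsker's inequality,
$$\big(\mathbb E[\Delta_s\mid X_{<s},M,R]\big)^2\le2\varepsilon^2\,\mathrm{KL}(\rho_s\|\rho).$$
Since $\mathcal F_s$ is coarser, Jensen's inequality gives the second claim. ∎

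**Theorem 2.** *In the setting of this subsection, every protocol with at most $e^\Lambda$ transcripts for each seed satisfies*
$$\mathrm{KL}\big(P^f_{\rm view}\,\big\|\,Q^f_{\rm view}\big)\le9\varepsilon^2\Lambda+12\varepsilon^4N.$$

*Proof.* It suffices to treat a fixed seed and then average. Let $q_s$ be the mean of $R_s$ given $(X,M,R_{>s})$ under $Q^f$. Expand $\mathrm{KL}(P^f\|Q^f)$ once in time order, and once in the order $(X,M),R_N,\dots,R_1$. Equating the results gives
$$\mathrm{KL}\big(P^f_{\rm view}\|Q^f_{\rm view}\big)=\sum_s\mathbb E\big[\mathrm{kl}(\mu_s,\nu_s)-\mathrm{kl}(p_s,q_s)\big].\tag{4}$$
We show that the two terms nearly cancel.

Given the past, $\mu_s$ has mean $\nu_s$, so $\mathbb E\Delta_s^2\le\varepsilon^2$. By (2),
$$\mathbb E\,\mathrm{kl}(\mu_s,\nu_s)\le\tfrac12\mathbb E\Delta_s^2+\tfrac23\varepsilon^4.\tag{5}$$

By (3), the probability that $R_s=r$ given $(X,M,R_{>s})$ is proportional to
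$$(1+\mu_sr)\sum_{r_{<s}}\alpha_2\big((r_{<s},r,R_{>s}),M\big)\prod_{i<s}(1+\mu_ir_i).$$
The sum does not involve $X_{\ge s}$. As a function of $r\in\{\pm1\}$, it is therefore proportional to $1+v_sr$ for some $\mathcal F_s$-measurable $v_s\in[-1,1]$. Thus
$$p_s=\frac{\mu_s+v_s}{1+\mu_sv_s}.\tag{6}$$
The same computation under $Q^f$ shows that $q_s$ is $\mathcal F_s$-measurable, because $\nu_s$ is. By (2),
$$\mathbb E\,\mathrm{kl}(p_s,q_s)\ge\tfrac12\,\mathbb E\,\mathrm{Var}(p_s\mid\mathcal F_s).$$

As a function of $\mu_s\in[-\varepsilon,\varepsilon]$, the right side of (6) is nondecreasing. Its squared slope is at least
$$\frac{(1-v_s^2)^2}{(1+\varepsilon|v_s|)^4}\ge1-2v_s^2-4\varepsilon|v_s|\ge1-4v_s^2-2\varepsilon^2.$$
Since $\mathrm{Var}(\mu_s\mid\mathcal F_s)=\mathrm{Var}(\Delta_s\mid\mathcal F_s)\le\varepsilon^2$, it follows that
$$\mathrm{Var}(p_s\mid\mathcal F_s)\ge\mathrm{Var}(\Delta_s\mid\mathcal F_s)-4\varepsilon^2v_s^2-2\varepsilon^4.$$
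Together with (5), this bounds the $s$-th term of (4) by
$$\tfrac12\,\mathbb E\big(\mathbb E[\Delta_s\mid\mathcal F_s]\big)^2+2\varepsilon^2\,\mathbb Ev_s^2+\tfrac53\varepsilon^4.$$

Inverting (6) gives $v_s=(p_s-\mu_s)/(1-p_s\mu_s)$. Hence $|v_s|\le|p_s|+\varepsilon$, and $v_s^2\le2p_s^2+2\varepsilon^2$. By Lemma 3, the sum (4) is at most
$$\varepsilon^2\Gamma+8\varepsilon^2\Gamma+\tfrac{17}{3}\varepsilon^4N\le9\varepsilon^2\Lambda+12\varepsilon^4N.\qquad∎$$

For a single action, uniform contexts $x\in\{\pm1\}$ and $f(x)=\varepsilon x$, a sharper inequality is proved in [6]. What is new here is that the algorithm controls the data. The comparison must then be with the blind process, and the backward order of the rewards is what makes that comparison possible.

### 4.3 Regret for arbitrary protocols

We first consider the *table problem*. Contexts are i.i.d. uniform on $[L]$, and actions and rewards are $\pm1$. The mean reward is $f(j,a)=\varepsilon a\theta_j$, where $\theta$ is uniform on $\{\pm1\}^L$ and $\varepsilon\le1/2$.

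**Lemma 4.** *Suppose that a protocol for the table problem has at most $e^\Lambda$ transcripts for each seed, and that*
$$9\varepsilon^2\Lambda+12\varepsilon^4N+2\varepsilon\sqrt N\le L/8.$$
*Then its regret, averaged over $\theta$, is at least $\varepsilon N/2$.*

*Proof.* Use the inner product $\langle g,h\rangle=L^{-1}\sum_jg_jh_j$. Then $\nu_s=\langle\varepsilon\theta,\pi_s\rangle$ and $\|\pi_s\|=1$.

On the ball $\|g\|\le\varepsilon$, the loss $-\ln(1+r_s\langle g,\pi_s\rangle)$ is convex in $g$, and its gradient has norm at most 2. Run projected online gradient descent from 0 with step size $\varepsilon/(2\sqrt N)$. On every sequence, its total loss exceeds that of any point of the ball by at most $2\varepsilon\sqrt N$ [19]. Its iterates $g_s$ thus satisfy
$$\prod_s(1+r_s\nu_s)\le e^{2\varepsilon\sqrt N}\prod_s\big(1+r_s\langle g_s,\pi_s\rangle\big).$$

Let $\bar Q$ be the law of the process in which $R_s$ has mean $\langle g_s,\pi_s\rangle$. This law does not depend on $\theta$. We have $Q^f\le e^{2\varepsilon\sqrt N}\bar Q$ pointwise, and hence also for the laws of the view. By Theorem 2, the mutual information satisfies
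$$I(\theta;\text{view})\le\mathbb E_\theta\,\mathrm{KL}(P^f_{\rm view}\|\bar Q_{\rm view})\le L/8.$$

For a fixed $\pi$, we have $\mathbb E\,e^{t\langle\theta,\pi\rangle}\le e^{t^2/(2L)}$. Since $\pi_s$ is a function of the view, the Donsker–Varadhan inequality gives
$$t\,\mathbb E\langle\theta,\pi_s\rangle\le L/8+t^2/(2L).$$
Taking $t=L/2$ yields $\mathbb E\langle\theta,\pi_s\rangle\le1/2$. The context $X_s$ is independent of $(\theta,\pi_s)$, so the regret at step $s$ is $\varepsilon(1-\mathbb E\langle\theta,\pi_s\rangle)\ge\varepsilon/2$. ∎

**Theorem 3.** *Let $d\ge4$, $K\ge2$, $N\ge D^{10}$ and $1\le B\le N$. For every $B$-bit protocol, there is an instance of the linear model on which*
$$\mathrm{Reg}\ge c\,\min\big\{N\sqrt{D/\Lambda},\ D\sqrt N\big\},$$
*where $\Lambda$ is given by (1) and $c>0$ is an absolute constant.*

*Proof.* We embed the table problem in the linear model, using three coordinates to make only one pair of actions competitive on each context.

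*The instance.* Let $G=\lfloor K/2\rfloor$ and $L=G(d-3)$, so that $D/12\le L\le D$. Put
$$\varepsilon=\tfrac1{50}\min\big\{\sqrt{L/\Lambda},\ L/\sqrt N\big\},\qquad t_g=g/G.$$
Index the $L$ contexts by $(g,j)\in[G]\times[d-3]$ and the actions by $(g,\sigma)\in[G]\times\{\pm1\}$. If $K$ is odd, the remaining action duplicates another. Let the $\boldsymbol\theta_g\in\{\pm1\}^{d-3}$ be independent and uniform, and set
$$\mathbf x_{g,j}=\tfrac12\big(1,\ t_g,\ t_g^2,\ \mathbf e_j\big),\qquad \mathbf u_{g,\sigma}=\big(-\tfrac14t_g^2,\ \tfrac12t_g,\ -\tfrac14,\ 2\varepsilon\sigma\boldsymbol\theta_g\big).$$
All these vectors lie in the unit ball, since $\varepsilon\le L^{-4}/50$. Contexts are i.i.d. uniform, and rewards are $\pm1$ with means
$$\mathbf x_{g,j}^\top\mathbf u_{g',\sigma}=-\tfrac18(t_g-t_{g'})^2+\varepsilon\sigma\theta_{g',j}.$$
Call a play *stray* if $g'\ne g$. A stray play has regret at least $1/(8G^2)\ge2\varepsilon$.

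*The reduction.* We build a protocol for the table problem by simulating the given one. On a play that is not stray, the new algorithm plays $\sigma$. On a stray play, it plays $+1$ and sends the recorder a specially marked sign with mean $-(t_g-t_{g'})^2/8$. The simulated recorder uses this sign as that step's reward. After $n_0=\lceil16G^2\varepsilon N\rceil$ stray plays, both parties stop communicating, and the algorithm plays $+1$ from then on.

The new protocol has at most $e^{\Lambda'}$ transcripts, where $\Lambda'=\Lambda+n_0\ln(2N+1)$. From $G\le L$ and $N\ge L^{10}$ we get
$$\varepsilon^2n_0\le\frac{L^5}{1800\sqrt N}\le\frac1{1800},\qquad \frac{L^5\ln(2N+1)}{\sqrt N}\le6L.$$
Therefore
$$9\varepsilon^2\Lambda'+12\varepsilon^4N+2\varepsilon\sqrt N\le\Big(\frac9{2500}+\frac9{300}+\frac{12}{50^4}+\frac2{50}\Big)L<\frac L8.$$
By Lemma 4, the new protocol has regret at least $\varepsilon N/2$.

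*Transfer.* Consider a run of the given protocol, stopped at its $n_0$-th stray play if there is one. Let $Z$ be the sum of its per-step regrets, truncated at $2\varepsilon N$.

In the simulation, $Z$ is at least the corresponding sum for the new protocol. Indeed, if the run is stopped, then $Z=2\varepsilon N$. Otherwise the comparison holds step by step. So $Z$ has mean at least $\varepsilon N/2$ in the simulation.

The simulated and real stopped runs differ only in the laws of at most $n_0$ rewards. The means of these rewards lie in $[-1/2,1/2]$ and differ by $\varepsilon$. By (2), the divergence between the runs is at most $\frac23\varepsilon^2n_0$, so their total variation distance is less than $1/8$. The real regret is thus at least
$$\varepsilon N/2-2\varepsilon N/8=\varepsilon N/4.$$
Some fixed $\theta$ and some fixed context sequence attain this average. ∎

Theorems 1 and 3 together give our main result.

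**Corollary 1.** *There is an absolute constant $C$ with the following property. For $d\ge4$, $K\ge2$, $N\ge D^{10}$ and $CD\ln^2N\le B\le N$, the minimax regret of $B$-bit protocols in the linear model is, up to logarithmic factors,*
$$\sqrt{DN}\cdot\min\big\{\sqrt{N/B},\ \sqrt D\big\}.$$

The second factor is the price of communication. It equals $\sqrt D$ throughout the range from $CD\ln^2N$ to $N/D$ bits, and only then begins to fall. Theorem 3 also shows that, for any constant $C'$ and all large enough $D$, regret $C'\sqrt{DN}$ requires $\Omega(N)$ bits at these horizons.

## 5 Beyond Linear Payoffs

In this section, rewards are $\pm1$, and contexts are i.i.d. from a finitely supported distribution $\rho$ that the algorithm knows.

**Summed piles match every short protocol.** The blind process can be reproduced exactly from sums of piles, using the queues of Joulani et al. [13]. Theorem 2 then turns this simulation into a guarantee for every payoff function.

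**Theorem 4.** *Let $\rho$ have $L$ support points, and let $0<\delta\le1$. For every $B$-bit protocol, there is a summed-pile protocol with $O(K^L\delta^{-1}\ln^2N)$ bits whose regret $\mathrm{Reg}'$ satisfies*
$$\mathrm{Reg}'(f)\le(1+\delta)\Big(\mathrm{Reg}(f)+5\varepsilon^2N\sqrt{\Lambda+\varepsilon^2N}\Big)$$
*for every $\varepsilon\le1/2$ and every $f$ with $|f|\le\varepsilon$.*

*Proof.* The new algorithm simulates both parties on fictitious contexts drawn from $\rho$. It keeps a queue for each of the $K^L$ policies. When the simulation uses a policy $\pi$, its reward is taken from the queue of $\pi$.

Suppose that this queue is empty and that $\pi$ has been used $i$ times before. The algorithm then plays $\pi$ for $1+\lfloor\delta i\rfloor$ real steps and asks for the sum of the rewards. The sum determines how many rewards equal $+1$. The algorithm fills the queue with these signs in a uniformly random order.

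The real rewards of $\pi$ are i.i.d. with mean $\mathbb E_{x\sim\rho}f(x,\pi(x))$, so the queue entries are too. The simulation therefore has law $Q^f$. Each policy needs $O(\delta^{-1}\ln N)$ piles.

Let $Z\in[0,2\varepsilon N]$ be the sum, over simulated steps, of the mean regret of $\pi_s$ under $\rho$. This is a function of the view, and its mean under $P^f$ is $\mathrm{Reg}(f)$. A full simulation takes at least $N$ real steps. It plays each policy at most $1+\delta$ times as often as the simulation uses it. Stopping at real step $N$ can only lower the regret, so $\mathrm{Reg}'(f)\le(1+\delta)\mathbb E_{Q^f}Z$. Theorem 2 and Pinsker's inequality finish the proof. ∎

When $\varepsilon=O(N^{-1/2})$ and $B=o(N)$, we have $\Lambda=o(N)$, and the extra term is $o(\sqrt N)$. At this scale, no sublinear protocol improves even the leading constant of the regret over summed piles.

**Which classes allow compression.** Let $\mathcal H$ be a class of functions from contexts to $\{\pm1\}$. Actions are $\pm1$, and $f(x,a)=\varepsilon a\,h(x)$, where $h\in\mathcal H$ and $\varepsilon\in[0,1]$ are unknown. This is binary classification with noisy feedback.

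The *star number* $\mathfrak s$ of $\mathcal H$ [10] is the supremum of all $L$ for which there are points $x_1,\dots,x_L$ and functions $h_0,\dots,h_L\in\mathcal H$ such that $h_j(x_i)\ne h_0(x_i)$ exactly when $i=j$. Thresholds on a line have $\mathfrak s=2$. Intervals and half-planes have $\mathfrak s=\infty$.

**Theorem 5.** *In this model, the following hold.*

*(a) If $\mathfrak s<\infty$, then for every $\rho$ there is a summed-pile protocol with $O(\ln^3N)$ bits and regret $O(\sqrt N\ln^{3/2}N)$. The constants depend only on $\mathfrak s$.*

*(b) If $\mathfrak s=\infty$ and $1\le B\le N$, then there is a $\rho$ for which every $B$-bit protocol has worst-case regret at least*
$$c\sqrt N\min\big\{(N/\Lambda)^{1/6},\ N^{1/12}\big\},$$
*where $c>0$ is an absolute constant.*

*Proof of (a).* Let $\mathrm{dist}(h,h')=\rho(h\ne h')$. The mean reward of the policy $h'$ is $\varepsilon(1-2\,\mathrm{dist}(h,h'))$. We use two known facts.

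- The points at which some two members of a ball of radius $r$ in $\mathcal H$ disagree have mass at most $\mathfrak sr$ [10, Theorem 10].
- Under any distribution, an $\eta$-separated subset of a class of VC dimension $v$ has at most $e(v+1)(2e/\eta)^v$ members [11].

Here $v\le\mathfrak s$. Apply the second fact to $\rho$ conditioned on the set in the first. It follows that every ball of radius $r$ contains an $(r/16)$-net of size at most some $\kappa=\kappa(\mathfrak s)$.

The algorithm works in stages with $r=1,\frac12,\frac14,\dots$, and maintains a center within distance $r$ of $h$. In each stage it takes such a net of the ball around the center. For $n=1,2,4,\dots$, it plays each member of the net for a pile of $n$ steps. By Hoeffding's inequality, with probability at least $1-1/N$, every pile average is within $w_n=\sqrt{2\ln(2N^2)/n}$ of its mean. Assume this event, whose failure contributes at most 2 to the regret.

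Call a member a *leader* if its average is within $2w_n$ of the largest. If the leaders have diameter at most $r/4$, any leader becomes the next center and the stage ends. The member closest to $h$ is always a leader, so the new center is within $r/4+r/16\le r/2$ of $h$.

If the stage does not end, some leader is farther than $r/8$ from $h$. Its mean is then at least $\varepsilon r/8$ below the best mean in the net, so $\varepsilon r/8\le4w_n$. Every member of the net has regret at most $4\varepsilon r\le128w_n$ per step. The next iteration thus costs $O(\kappa\sqrt{n\ln N})$, while the first iteration of a stage costs at most $2\kappa$.

Each stage therefore has regret $O(\kappa\sqrt{N\ln N})$ and uses $O(\kappa\ln N)$ piles. After $\lceil\log_2N\rceil$ stages, the algorithm plays the center, at a total cost of at most 2. ∎

*Proof of (b).* Set
$$\varepsilon=\tfrac1{20}\min\{\Lambda^{-1/2},N^{-1/4}\},\qquad L=\big\lceil8+8(\varepsilon^2N)^{1/3}\big\rceil.$$
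Let $\rho$ be uniform on points $x_1,\dots,x_L$ as in the definition of $\mathfrak s$. For $j\in[L]$, write $P^j$ and $Q^j$ for the real and blind processes with $h=h_j$. By Theorem 2, their views are within total variation distance $1/8$.

Let $S_s=\{i:\pi_s(x_i)\ne h_0(x_i)\}$ and $Z_j=\sum_s|S_s\triangle\{j\}|$. Under $h_j$, the regret is $(2\varepsilon/L)\,\mathbb EZ_j$. The events $\mathcal E_j=\{Z_j<N/2\}$ are determined by the view. They are disjoint, because $Z_i+Z_j\ge2N$ for $i\ne j$.

Let $\bar Q$ be the process in which $R_s$ has mean $\bar\nu_s=\varepsilon(1-2(|S_s|+1)/L)$. Under $Q^j$, the mean is $\bar\nu_s+(4\varepsilon/L)\mathbf 1\{j\in S_s\}$. Let $\tilde Q^j$ use the latter mean while $\sum_{i\le s}|S_i|\le2N$, and $\bar\nu_s$ afterwards.

On $\mathcal E_j$ we have $\sum_s|S_s|\le Z_j+N<2N$, so $\tilde Q^j(\mathcal E_j)=Q^j(\mathcal E_j)$. By (2),
$$\frac1L\sum_j\mathrm{KL}(\bar Q\|\tilde Q^j)\le\frac1L\cdot\frac23\Big(\frac{4\varepsilon}L\Big)^2\cdot2N\le\frac1{24}.$$
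The average total variation distance is therefore at most $1/4$, and
$$\frac1L\sum_jP^j(\mathcal E_j)\le\frac1L+\frac14+\frac18\le\frac12.$$

For some $j$, the regret is thus at least $\varepsilon N/(2L)$. Since $\Lambda=O(N)$, the quantity $\varepsilon^2N$ is bounded below, and $L=O((\varepsilon^2N)^{1/3})$. The regret is $\Omega(\sqrt N(\varepsilon^2N)^{1/6})$, as claimed. ∎

Thus no class has an intermediate cost. Regret $\tilde O(\sqrt N)$ for every $\rho$ is either achievable with $O(\ln^3N)$ bits or requires $N/\mathrm{polylog}(N)$ bits.

## 6 Conclusion

We determined, up to logarithmic factors, the regret of the linear CBP when the rewards are held by a recorder that sees nothing else, for $d\ge4$, $N\ge D^{10}$ and budgets from order $D\ln^2N$ to $N$ bits. In this setting, piling can reduce the number of messages, but no encoding keeps the rate $\sqrt{dKN}$ with substantially fewer than $N$ bits. If a factor $\sqrt{dK}$ in regret is acceptable, $O(dK\ln N)$ sums of piles suffice. The same information inequality shows that summed piles match every sublinear protocol for small mean rewards, and that the star number decides which noisy classification problems allow compression.

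We have not determined the trade-off for shorter horizons or for smaller budgets. The lower bounds do not cover a recorder that sees the actions. It also remains open whether the guarantee of LinSum can be achieved in polynomial time.
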